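\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Out-of-Sample Control and State Estimation for Partially Observable Linear Systems with Stagewise Gaussian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely a data-driven controller can approach the optimal linear-quadratic-Gaussian (LQG) cost when each noise distribution is known only through $N$ samples drawn for its own stage. The plant is known, and the noises are independent Gaussian vectors of dimension at most $n$ with stage-dependent means and covariances. A design is judged by its worst ratio of expected out-of-sample cost to optimal cost over all plants, horizons and such distributions. For $N\ge 3n+13$, we show that the nominal LQG controller has ratio exactly
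\[
\frac{(N+1)(N-2)(N-n-2)}{N(N-n-1)(N-n-4)},
\]
and that no design returning affine policies does better. This includes Wasserstein distributionally robust control and state estimation with any data-dependent radii. The nominal ratio is finite whenever $N\ge n+5$, and for smaller $N$ no affine design has a finite ratio. With few samples, however, robustification helps. As $n\to\infty$ with $N/n\to r>1$, the best ratio of any causal design tends to $r/(r-1)$. This limit is attained by a new design that inflates each empirical covariance by a data-dependent factor. The nominal controller misses the limit if $r<(3+\sqrt5)/2$, by a factor that diverges as $r\downarrow1$.
\end{abstract}

\section{Introduction}

An LQG controller needs the means and covariances of all disturbances and measurement noises. In practice they are estimated, and the errors enter the Kalman filter at every stage. Jang, Hakobyan and Yang~\cite{JHY} address this with their Wasserstein distributionally robust control and state estimation (WDR-CE) algorithm, which hedges against errors in each of the $2T+1$ noise distributions of a problem with horizon $T$. Their out-of-sample analysis builds each nominal distribution from its own $N$ samples. Their experiments use as few as $N=15$ samples in dimension $10$, with horizons up to $200$, and there WDR-CE improves on the nominal LQG controller.

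This regime raises a basic question. The number of unknown parameters grows with the horizon, while the number of samples for each one stays fixed. On a long horizon, some empirical covariances will be nearly singular, and the filter will place too much trust in them. \emph{Can any controller stay within a fixed factor of the optimal cost for every plant and horizon, and does it need an ambiguity set to do so?}

We answer this question for independent Gaussian noises of dimension at most $n$, measuring a design by its worst ratio of expected cost to optimal cost. The answer depends only on $N$ and $n$, and it has three regimes.

If $N\le n+4$, every design that returns affine policies has an infinite ratio. If $N\ge3n+13$, the nominal controller is exactly minimax among these designs, and we compute its ratio. Thus no rule for choosing the Wasserstein radii improves the worst case, and nonlinear policies can improve it only by a factor $1+O(n/N^2)$.

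Between these thresholds, the nominal ratio is finite but can be far from optimal. As $N/n\to r>1$, it is of order $(r/(r-1))^2$, whereas the minimax ratio tends to $r/(r-1)$. We attain the latter by inflating each covariance according to how heavily the estimator relies on that noise. The nominal controller is asymptotically minimax for $r>3$ and is not for $r<(3+\sqrt5)/2\approx2.618$.

The main technical step is an inequality for a single Wishart matrix that holds however the other stages are coupled to it. Summing it over the stages avoids a union bound and removes all dependence on the horizon.

\subsection{Related work}

Distributionally robust LQG control over prescribed ambiguity sets is studied in~\cite{JHY,TIKK23,TIKK25}. The out-of-sample theorem in~\cite{JHY} compares the cost with a robust certificate, using radii that grow with $T$. The closest comparison with the optimal cost is due to Martin and Belgioioso~\cite{MB}. They show that the Wasserstein controller is within a factor $1+\epsilon$ of the best linear controller once $N$ is of order $\epsilon^{-d}$, where $d$ is the dimension of the whole noise trajectory. Their model allows dependent, light-tailed noise. In our narrower model, $N$ of order $n/\epsilon$ suffices for every horizon, and the constant is exact. Lam~\cite{Lam} proves that robustification cannot improve empirical optimization to first order when the dimension is fixed and $N\to\infty$. That limit excludes both fixed $N$ with long horizons and the regime where we find an improvement. Lower bounds for learning LQG controllers with unknown dynamics appear in~\cite{Lee}.

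In statistics, our problem is a form of generalized least squares with estimated weights. The loss caused by a single Wishart matrix was computed by Rao~\cite{Rao}. Many groups with separately estimated variances form a Neyman--Scott problem~\cite{NS}, and the factor $(N-3)/(N-5)$ is known as a many-group limit for scalar groups~\cite{CC}. Kurata and Kariya~\cite{KK} give finite-sample bounds of Kantorovich type, which depend on the extreme estimation errors and so deteriorate as groups are added. To our knowledge, a sharp finite-sample bound that is uniform in the design matrix and the number of groups is new even for scalar groups.

Several of our techniques are borrowed. Adding multiples of global orthogonality relations to a local inequality is the translation method for composites~\cite{Milton}. The lower bound is a Hunt--Stein argument~\cite{Kiefer}. The inflation factors are degrees-of-freedom corrections, as in generalized cross-validation~\cite{CW} and work on inversion bias~\cite{DLDM}, and we select them by the exponential mechanism~\cite{MT}.

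\section{Problem setup}

Consider the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t=0,\dots,T-1,
\]
with $x_t\in\mathbb{R}^{n_x}$, $u_t\in\mathbb{R}^{n_u}$ and $y_t\in\mathbb{R}^{n_y}$. A policy $\pi$ selects $u_t$ as a measurable function of $y_0,\dots,y_t$, and its cost is
\[
J(\pi):=\E\Big[x_T^\top Q_fx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Big],\qquad Q,Q_f\succeq0,\quad R\succ0 .
\]
We call $(A,B,C,Q,Q_f,R,T)$ the \emph{plant}. The vectors $x_0,w_0,\dots,w_{T-1},v_0,\dots,v_{T-1}$ are listed as \emph{blocks} $z_1,\dots,z_{2T+1}$ and stacked into $z$.

\begin{assumption}\label{as}
The dimensions satisfy $n_x,n_y\le n$. The blocks are independent with $z_i\sim\Gauss(\mu_i,\Sigma_i)$ and $\Sigma_i\succeq0$, and the measurement noise covariances are positive definite. The dataset $\mathbf D$ consists of $N$ independent copies of $z$ and is independent of $z$.
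\end{assumption}

No relation between the distributions of different stages is assumed. Let $\hat\mu_i$ and $\hat\Sigma_i$ be the mean and covariance of the empirical distribution of block $i$. Let $J^*$ be the optimal cost when the true distributions are known.

\begin{definition}
A \emph{design} $\mathsf d$ assigns a policy $\pi_{\mathbf D}$ to each plant and dataset, measurably and possibly at random. It is \emph{affine} if $\pi_{\mathbf D}$ is always affine in the outputs. Its \emph{ratio} is
\[
\Rat(\mathsf d):=\sup\frac{\E_{\mathbf D}[J(\pi_{\mathbf D})]}{J^*},
\]
where the supremum is over all plants and distributions that satisfy Assumption~\ref{as} and have $J^*>0$.
\end{definition}

An affine design may depend on the data in an arbitrary way. In particular, WDR-CE is an affine design under any rule that selects its radii and penalty parameter from the plant and $\mathbf D$.

\textbf{Notation.} Throughout, $\nu:=N-1$ and $c:=N-n-2$. For $N\ge n+5$, let
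\begin{equation}\label{const}
\rho:=\frac{\nu}{c},\qquad \kappa:=\frac{(\nu-1)\,c}{(c+1)(c-2)},\qquad \kappa_N:=\Big(1+\frac1N\Big)\kappa .
\end{equation}
Thus $\kappa_N$ is the constant in the abstract. We write $\|\cdot\|$ for the Euclidean and operator norms.

\section{Nominal and inflated designs}

In this section, we reduce control to a family of scalar estimation problems and then define the two designs to be analyzed.

\subsection{Reduction to estimation}

The \emph{purified output} at stage $t$ is $y_t$ minus the output of a noise-free copy of the system that starts at zero and receives the same inputs. It is a linear function of $z$. Policies correspond to causal functions of the purified outputs, and affine policies to affine ones~\cite{BBN,TIKK23}. Index the scalar input coordinates chronologically by $j=1,\dots,Tn_u$, and let $O_jz$ stack the purified outputs available to coordinate $j$. The following form of the separation principle is standard.

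\begin{lemma}\label{sep}
For each plant, there are an invertible lower triangular matrix $U$, vectors $k_j$ and a quadratic form $J_0\ge0$ such that, with $\tilde u:=Uu$,
\[
J(\pi)=\E J_0(z)+\sum_j\E\big(k_j^\top z-\tilde u_j\big)^2 .
\]
Choosing a policy is equivalent to choosing each $\tilde u_j$ as a function of $O_jz$.
\end{lemma}

Suppose $\tilde u_j$ is the conditional mean of $k_j^\top z$ given $O_jz$ under a model $\Gauss(\hat\mu,\Sigma')$. Then
\begin{equation}\label{est}
k_j^\top z-\tilde u_j=h^\top(z-\hat\mu),\qquad h=\argmin\big\{h^\top\Sigma'h \;\big|\; h\in k_j+\operatorname{range}(O_j^\top)\big\}.
\end{equation}
The \emph{nominal design} $\mathsf d_{\rm nom}$ uses $\Sigma'=\diag(\hat\Sigma_i)$ for every $j$. It is the LQG controller for the empirical moments, which corresponds to ambiguity sets of radius zero.

\subsection{Covariance inflation}

For $N\ge n+2$ and $\tau\in[\nu-n,\nu]^{2T+1}$, define
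\[
\hat\Sigma_\tau:=\diag\Big(\frac{N}{\tau_i}\hat\Sigma_i\Big),\qquad
\Phi_j(\tau):=\log\det\big(O_j\hat\Sigma_\tau O_j^\top\big)+\sum_i(\nu\log\tau_i-\tau_i).
\]
With $\Sigma'=\hat\Sigma_\tau$, the estimator~\eqref{est} is minimax over the ambiguity set of independent blocks with means $\hat\mu_i$ and covariances at most $(N/\tau_i)\hat\Sigma_i$. The stationarity condition of $\Phi_j$ reads $\tau_i=\nu-\ell_i$, where
\[
\ell_i:=-\tau_i\,\partial_{\tau_i}\log\det(O_j\hat\Sigma_\tau O_j^\top)\in[0,n]
\]
is the leverage of block $i$. Each block is therefore charged for the degrees of freedom that the estimator fits to its samples. Algorithm~\ref{alg} defines the \emph{inflated design} $\mathsf d_{\rm inf}$, which is affine. It samples $\tau$ instead of maximizing $\Phi_j$, so that $\tau$ reveals little about any one block.

\begin{algorithm}[ht]
\DontPrintSemicolon
\tcp{Offline stage}
Compute $U$, $k_j$, $O_j$ and the empirical moments, and set $\varepsilon=n^{-3/4}$\;
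\For{$j=1,\dots,Tn_u$}{
Draw $\tau$ from the density proportional to $e^{\varepsilon\Phi_j(\tau)}$ on $[\nu-n,\nu]^{2T+1}$\;
Compute the estimator $\tilde u_j$ in~\eqref{est} with $\Sigma'=\hat\Sigma_\tau$\;}
\tcp{Online stage}
At each stage, form the purified output and apply the current entries of $u=U^{-1}\tilde u$\;
\caption{Inflated design}\label{alg}
\end{algorithm}

By convexity, averaging each estimator over $\tau$ gives a deterministic design that is at least as good.

\section{Performance guarantees}

We first bound the ratio of the nominal design, then show that the bound is optimal, and finally turn to small samples.

\subsection{Out-of-sample guarantee for the nominal design}

\begin{theorem}\label{up}
Suppose Assumption~\ref{as} holds and $N\ge n+5$.
\begin{enumerate}
\item[(a)] We have $\Rat(\mathsf d_{\rm nom})\le\rho\,\kappa_N$.
\item[(b)] If $N\ge3n+13$ or $n=1$, then $\Rat(\mathsf d_{\rm nom})\le\kappa_N$.
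\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:up}. Since $J(\pi_{\mathbf D})\ge J^*$ for every dataset, Markov's inequality turns part~(b) into the guarantee
\[
\Prob\Big\{J(\pi_{\mathbf D})\le\Big(1+\frac{\kappa_N-1}{\beta}\Big)J^*\Big\}\ge1-\beta,\qquad \beta\in(0,1).
\]
Here $\kappa_N-1=O(n/N)$. No stability, detectability or conditioning assumption is involved.

\begin{remark}
The proof applies to any affine subspace in~\eqref{est}. Consider a linear regression whose errors are centered and have a positive definite block diagonal covariance with blocks of size at most $n$. Suppose the blocks are estimated by independent Wishart matrices with $\nu$ degrees of freedom, independent of the responses. Under the conditions of part~(b), the covariance of the feasible generalized least squares estimator is at most $\kappa$ times that of the Gauss--Markov estimator, for every full-rank design matrix and any number of blocks.
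\end{remark}

\subsection{Limits of data-driven design}

\begin{theorem}\label{low}
Suppose Assumption~\ref{as} holds.
\begin{enumerate}
\item[(a)] Every affine design has $\Rat\ge\kappa_N$ if $N\ge n+5$, and $\Rat=\infty$ if $N\le n+4$.
\item[(b)] If $N\ge n+3$, every design has $\Rat\ge(N+1)/(N-n-1)$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{pf:low}, uses a scalar state observed through $n$ channels. Together, Theorems~\ref{up} and~\ref{low} give
\[
\min_{\mathsf d\text{ affine}}\Rat(\mathsf d)=\Rat(\mathsf d_{\rm nom})=\kappa_N\qquad\text{for }N\ge3n+13 .
\]
Positive radii may help on a particular instance, but in this range they cannot improve the worst case. Moreover, $\kappa_N$ exceeds the bound in part~(b) only by the factor $1+(2n+4)/(N(N-n-4))$, which limits what nonlinear or adaptive policies can gain.

\subsection{Benefit of robustification with few samples}

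The sample size condition in Theorem~\ref{up}(b) cannot be dropped.

\begin{proposition}\label{fail}
Suppose Assumption~\ref{as} holds. If $N\ge n+5$, then $\Rat(\mathsf d_{\rm nom})\ge\rho\,\kappa_N/4$. If $n\to\infty$ and $N/n\to r$ with $1<r<(3+\sqrt5)/2$, then $\liminf\Rat(\mathsf d_{\rm nom})>r/(r-1)$.
\end{proposition}

Thus Theorem~\ref{up}(a) is tight up to a factor of four. The loss arises because the estimator overfits blocks of high leverage and then favors them over blocks of low leverage. Inflation removes this imbalance.

\begin{theorem}\label{infl}
Suppose Assumption~\ref{as} holds, $n\to\infty$ and $N/n\to r\in(1,\infty)$. Then
\[
\lim\Rat(\mathsf d_{\rm inf})=\lim\,\inf_{\mathsf d}\Rat(\mathsf d)=\frac{r}{r-1},
\]
where the infimum is over all designs, affine or not.
\end{theorem}

The proofs are in Appendices~\ref{pf:fail} and~\ref{pf:infl}. The supremum over plants and horizons is taken before the limit, so $T$ may grow arbitrarily fast with $n$. Both $\rho$ and $\kappa_N$ tend to $r/(r-1)$. Hence inflation improves the ratio from order $(r-1)^{-2}$ to order $(r-1)^{-1}$ as $r\downarrow1$.

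\section{Numerical illustration}

Table~\ref{tab} evaluates the bounds in dimension $n=10$, as in the main experiments of~\cite{JHY}. The entries come from the formulas above and are worst cases over plants; they are not simulation results. The sample size $N=15$ used in~\cite{JHY} is the smallest for which an affine design can have a finite ratio.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$N$ & 14 & 15 & 20 & 43 & 100\\
\midrule
Lower bound, all designs & 5 & 4 & 2.333 & 1.375 & 1.135\\
Lower bound, affine designs & $\infty$ & 10.4 & 2.8 & 1.401 & 1.138\\
Upper bound, nominal design & $\infty$ & 48.53 & 6.65 & 1.401 & 1.138\\
\bottomrule
\end{tabular}
\caption{Bounds on the ratio for $n=10$, rounded.}\label{tab}
\end{table}

\section{Concluding remarks}

For stagewise Gaussian samples, we found the exact minimax ratio of affine designs when $N\ge3n+13$, the exact threshold for its finiteness, and the limiting minimax ratio of all designs when $N/n\to r>1$. Several questions remain open. We do not know the exact affine minimax ratio for $n\ge2$ and $n+5\le N<3n+13$, or whether the nominal design is asymptotically minimax for $(3+\sqrt5)/2\le r\le3$. Our inflated design uses multiplicative ambiguity sets, and we do not know whether some tuning of Euclidean Wasserstein balls attains the same limit for small $r$. Extending the bounds beyond Gaussian noise is a further direction.

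\appendix
\section{Proofs}

Symbols introduced within a subsection are local to it unless cited elsewhere. We use standard facts on Wishart matrices~\cite{Muirhead}, as well as Gaussian concentration and the Efron--Stein inequality~\cite{BLM}.

\subsection{Proof of Lemma~\ref{sep} and reduction to one block}\label{pf:red}

After the states are eliminated, the cost is a nonnegative quadratic form in $(u,z)$ that is positive definite in $u$. Factor its $u$-block as $U^\top U$ with $U$ lower triangular, and complete the square. Both $U$ and $U^{-1}$ preserve causality, which proves Lemma~\ref{sep}.

Now fix $j$. Write $\Sigma_i=F_iF_i^\top$, where $F_i$ has $n$ columns, and let $F=\diag(F_i)$. Then $N\hat\Sigma_i=F_iW_iF_i^\top$, where the $W_i$ are independent standard $n\times n$ Wishart matrices with $\nu$ degrees of freedom, independent of $\hat\mu$. Replace $h$ by $F^\top h$ in~\eqref{est}. The new vector $h$ minimizes $h^\top W_\tau h$ over a deterministic affine subspace $\mathcal A\subseteq(\mathbb{R}^n)^{2T+1}$. Here $W_\tau:=\diag(W_i/\tau_i)$, with $\tau_i=1$ for the nominal design.

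Let $b$ be the point of $\mathcal A$ of least norm. The $j$th term in Lemma~\ref{sep} equals $\|b\|^2$ for the optimal policy. For either design, its expectation is $(1+1/N)\E\|h\|^2$, because $z-\hat\mu$ is centered, has covariance $(1+1/N)\diag(\Sigma_i)$ and is independent of $h$. Since $J_0\ge0$, it suffices to compare $\E\|h\|^2$ with $\|b\|^2$. The optimality of $h$ and $b$ gives
\begin{equation}\label{orth}
\sum_ih_i^\top(W_i/\tau_i)(h_i-b_i)=0,\qquad \sum_ih_i^\top b_i=\|b\|^2 .
\end{equation}

To isolate one block, let $h^\delta$ minimize $h^\top W_\tau h+\delta\|h\|^2+\operatorname{dist}(h,\mathcal A)^2/\delta$ for $\delta\in(0,1]$. Eliminating the other blocks gives
\begin{equation}\label{one}
h^\delta_i=(W_i/\tau_i+M)^{-1}a,
\end{equation}
where the Schur complement $M\succ0$ and the vector $a$ depend only on $(W_l,\tau_l)_{l\ne i}$. As $\delta\to0$, we have $h^\delta\to h$, and $(h^\delta)^\top W_\tau h^\delta\le b^\top W_\tau b+\|b\|^2$. For $\nu\ge n+4$, the variables $\Tr W_i^{-1}$ are square integrable, so dominated convergence applies to $\|h^\delta\|^2$ and to the terms in~\eqref{orth}. We may therefore prove an inequality for~\eqref{one} conditionally on the other blocks, sum it over $i$, let $\delta\to0$, and use~\eqref{orth}.

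\subsection{Proof of Theorem~\ref{up}}\label{pf:up}

\begin{lemma}\label{key}
Let $W$ be a standard $n\times n$ Wishart matrix with $\nu\ge n+4$ degrees of freedom. Let $M\succ0$, $a,b\in\mathbb{R}^n$ and $h=(W+M)^{-1}a$.
\begin{enumerate}
\item[(i)] We have $\E\|h\|^2\le(\kappa/c)\,\E h^\top Wh$.
\item[(ii)] If $\nu\ge3n+12$ or $n=1$, there are $\beta,s>0$, depending only on $n$ and $\nu$, such that
\[
\E\|h\|^2\le\beta\,\E h^\top W(h-b)+(\kappa-s)\,\E h^\top b+s\|b\|^2 .
\]
\end{enumerate}
\end{lemma}

Summing (i) over the blocks gives $\E\|h\|^2\le(\kappa/c)\,\E b^\top\diag(W_i)b=\rho\kappa\|b\|^2$. Summing (ii) and using~\eqref{orth} gives $\E\|h\|^2\le\kappa\|b\|^2$. Theorem~\ref{up} thus follows from the lemma.

\begin{proof}[Proof of Lemma~\ref{key}]
\emph{Step 1: one coordinate.} By rotation invariance, assume that $M$ is diagonal. The law of $W$ is invariant under sign changes of coordinates, so the expectations of $(W+M)^{-1}$, $(W+M)^{-2}$, $W(W+M)^{-1}$ and $(W+M)^{-1}W(W+M)^{-1}$ are diagonal. Both claims therefore split over coordinates, and we may take $a=e_1$ and $b\in\mathbb{R}e_1$. After minimizing over $b$, claim (ii) becomes
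\begin{equation}\label{goal}
\beta\,\E h^\top Wh-\E\|h\|^2\ge\frac{1}{4s}\big(\beta\,\E(Wh)_1-(\kappa-s)\,\E h_1\big)^2 .
\end{equation}

Write $W=Y^\top Y$, where $Y=[\,g\;X\,]$ is a standard Gaussian $\nu\times n$ matrix with first column $g$. Write $M=\diag(m,M')$, and set
\[
S=X^\top X,\quad G=(S+M')^{-1},\quad H=GS,\quad K=GSG,\quad \Lambda=I-XGX^\top .
\]
Let $Z_l=g^\top\Lambda^lg$ and $f=1/(m+Z_1)$. Block inversion gives
\[
h=f\cdot(1,-GX^\top g),\qquad (Wh)_1=fZ_1=1-mf,\qquad h^\top Wh=f^2Z_2 .
\]
The matrix $\Lambda$ has $c+2$ eigenvalues equal to one. Its other $n-1$ eigenvalues $\lambda_l$ lie in $[0,1]$, and the eigenvalues of $H$ are $1-\lambda_l$. Put $L=\sum\lambda_l$ and $L_2=\sum\lambda_l^2$. With $\E_g$ denoting expectation given $X$, let
\[
p=\E_gf,\qquad p_2=\E_gf^2,\qquad q=\E_gfZ_1,\qquad \En=\E_gf^2Z_2 .
\]
In an eigenbasis of $\Lambda$, the function $f$ is even in each coordinate $g_l$ and nonincreasing in $g_l^2$. Hence $\E_gf^2g_lg_{l'}=0$ for $l\neq l'$, and $\E_gf^2g_l^2\le p_2$. It follows that
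\begin{equation}\label{norm}
\E_g\|h\|^2\le p_2(1+\Tr K).
\end{equation}

\emph{Step 2: integration by parts in $X$.} Apply the identity $\E\langle X,V\rangle=\E\operatorname{div}V$ to the field $V=f^2XK$, which is smooth and of polynomial growth. The left side is $\E f^2\Tr H^2$. The derivative of $f^2$ contributes
\[
\langle\nabla_Xf^2,XK\rangle=4f^3g^\top\Lambda(I-\Lambda)XG^2X^\top g .
\]
In an eigenbasis of $\Lambda$, the matrix in this form has a nonnegative diagonal, so its $\E_g$-expectation is nonnegative.

For the remaining term, use $\dot K=G\dot SG-G\dot SK-K\dot SG$. If $A_1,A_2$ are symmetric, a term $A_1\dot SA_2$ contributes $\Tr(A_1A_2S)+\Tr(A_1S)\Tr A_2$ to $\operatorname{div}(XK)$. Therefore
\begin{align*}
\operatorname{div}(XK)&=(\nu+1-\Tr H)\Tr K+(\Tr H-\Tr H^2)\Tr G-2\Tr(GSGSG)\\
&\ge(\nu-1-\Tr H^2)\Tr K,
\end{align*}
because $GSGSG\preceq K\preceq G$. We obtain
\begin{equation}\label{stein}
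\E\big[p_2(\nu-1-\Tr H^2)\Tr K\big]\le\E\big[p_2\Tr H^2\big].
\end{equation}
Note that $\nu-1-\Tr H^2\ge\Tr\Lambda-1\ge c+1$. Combining~\eqref{norm} and~\eqref{stein} gives
\begin{align}
\E\big[(\Tr\Lambda-1)\|h\|^2\big]&\le(\nu-1)\,\E p_2,\label{s1}\\
(c+1)\,\E\|h\|^2&\le\E[\Omega p_2],\qquad \Omega:=c+1+\Tr H^2=\nu-1-2L+L_2 .\label{s2}
\end{align}

\emph{Step 3: integration by parts in $g$.} Fix $X$, and set
\[
\omega=c-2+L_2,\qquad \xi=mp=1-q,\qquad \eta=1-\En/p,\qquad d=L+2\eta .
\]
Both $\xi$ and $\eta$ lie in $[0,1]$. The fields $f^2\Lambda^2g$ and $f\Lambda g$ give, respectively,
\begin{align}
\En&=(c+2+L_2)p_2-4\E_gf^3Z_3\ \ge\ \omega p_2+4m\,\E_gf^3\ \ge\ \omega p_2+4\xi p^2,\label{g1}\\
q&=p\Tr\Lambda-2\En=(c+d)p .\label{g2}
\end{align}
In~\eqref{g1}, we used $fZ_3\le fZ_1=1-mf$ and Jensen's inequality. The field $\Lambda^2g/Z_2$ gives
\[
1=(c+2+L_2)\E_gZ_2^{-1}-2\E_g[Z_4/Z_2^2]\ge(\omega+2)\,\E_gZ_2^{-1}.
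\]
Since $p^2\le\En\,\E_gZ_2^{-1}$ by the Cauchy--Schwarz inequality,
\begin{equation}\label{g3}
\En\ge(\omega+2)p^2 .
\end{equation}
Now~\eqref{s1} and~\eqref{g1} yield
\begin{equation}\label{weighted}
\E\big[(\Tr\Lambda-1)\|h\|^2\big]\le\frac{\nu-1}{c-2}\,\E h^\top Wh,
\end{equation}
which proves (i) because $\Tr\Lambda-1\ge c+1$.

\emph{Step 4: claim (ii) for $\nu\ge3n+12$.} Choose $\beta=2/(c+1)$ and $s=\beta c-\kappa$. Put
\[
\gamma=\frac\Omega\omega,\qquad \gamma_0=\frac{\nu-1}{c-2},\qquad \sigma=(c+1)s=(2-\gamma_0)c=\frac{c(\nu-2n-5)}{c-2}.
\]
Then $1<\gamma_0<2$, so $s>0$. Direct computation gives
\begin{equation}\label{gam}
\gamma-1=\frac{n+2-2L}{\omega},\qquad \gamma_0-\gamma=\frac{(\gamma_0-1)L_2+2L}{\omega}\ge\frac{2L}{\omega}.
\end{equation}
By~\eqref{g2}, we have $\beta q-(\kappa-s)p=(2s+\beta d)p$. In view of~\eqref{s2} and Jensen's inequality over $X$, inequality~\eqref{goal} follows if, for every $X$,
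\[
2\En-\Omega p_2\ge(\sigma+2d+d^2/\sigma)\,p^2 .
\]
By~\eqref{g1} and~\eqref{g3}, the left side is at least $[(2-\gamma)(\omega+2)+4\gamma\xi]\,p^2$. Subtracting $(\sigma+2d)p^2$, we see that it suffices to prove
\begin{equation}\label{Delta}
\Delta:=L_2+2(\gamma_0-\gamma)+4\gamma\xi-4\eta\ \ge\ d^2/\sigma .
\end{equation}

From~\eqref{g2} and~\eqref{g3}, we get $1-\eta\ge(1-\xi)(\omega+2)/(c+d)$. Since $c+d\ge\omega+2\ge c$, this implies $(\omega+2)(\eta-\xi)\le(1-\xi)d$. Substituting $d=L+2\xi+2(\eta-\xi)$ gives
\[
\eta-\xi\le(1-\xi)(L+2\xi)/\omega .
\]
Together with~\eqref{gam}, this bound yields
\[
\Delta\ge L_2+\frac4\omega\big(\xi(n-L)+2\xi^2\big),\qquad d\le\frac{c}{c-2}(L+2\xi).
\]
Let $\sigma'=\nu-2n-7$. The second inequality gives $d^2/\sigma\le(L+2\xi)^2/\sigma'$. The hypothesis on $\nu$ gives $\sigma'\ge n+5$ and $3\sigma'\ge\nu-4\ge\omega$. Using $(n-1)L_2\ge L^2$ and $n-L=1+\sum(1-\lambda_l)$, we conclude that
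\[
\sigma'\Delta\ \ge\ L^2+4\xi^2+\xi\sum_l\Big(6\lambda_l^2+\tfrac43(1-\lambda_l)\Big)\ \ge\ (L+2\xi)^2 .
\]
The last step uses $6\lambda^2+\frac43(1-\lambda)\ge4\lambda$, which holds for all real $\lambda$. This proves~\eqref{Delta}.

\emph{Step 5: claim (ii) for $n=1$.} Take $\beta=2/(c-2)$ and $s=\kappa=c/(c-2)$. Then~\eqref{goal} reads $2\En-(c-2)p_2\ge q^2/c$. Here $\eta p=mp_2$, so $m\E f^3\ge mp_2^2/p\ge\eta p^2$. Expanding
\[
\E\, W\big(f-\eta p-c(1-\eta)p/W\big)^2\ge0
\]
with $\E W=c+2$, $\E W^{-1}=1/c$ and $q=(c+2\eta)p$ gives $\En\ge(c+2\eta^2)p^2$. By~\eqref{g1} and $c\ge2$,
\[
2\En-(c-2)p_2\ge\En+4m\E f^3\ge(c+4\eta+2\eta^2)p^2\ge q^2/c .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{low}}\label{pf:low}

\emph{Step 1: the plant.} Take $n_x=n_u=1$, $A=B=Q_f=1$, $Q=0$, $R=T^{-2}$ and $C=e$, the last coordinate vector of $\mathbb{R}^n$. Let $w_t=0$ and $x_0\sim\Gauss(0,1)$. The purified outputs are $ex_0+v_t$, and $J(\pi)\ge\E(x_0-\hat x)^2$ with $\hat x=-\sum_tu_t$.

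Let $\mathcal G$ be the group of maps $\gamma(v)=\mu+Lv$ with $L$ lower triangular and positive on the diagonal. Write $P_\gamma$ for the density of $\Gauss(\mu,LL^\top)$. The function $\sigma(\gamma):=L_{nn}$ is multiplicative, and $L^{-1}e=e/\sigma(\gamma)$. Draw $\gamma_0,\dots,\gamma_{T-1}$ independently from a compactly supported prior, and let $v_t\sim P_{\gamma_t}$. Applying the optimal estimate of $x_0$ at the last stage shows that
\[
J^*\le\Big(1+\sum_t\sigma(\gamma_t)^{-2}\Big)^{-1}+T^{-2}.
\]

For a mixture $f$ of Gaussian densities, not necessarily normalized, let $\Inf(f)$ denote one of the following functionals:
\[
\text{(a)}\quad\sup_{\psi\text{ affine}}\int(2\partial_e\psi-\psi^2)f,\qquad\qquad
\text{(b)}\quad\int\frac{(\partial_ef)^2}{f}.
\]
Both are positively homogeneous and subadditive, including over integrals. Both satisfy $\Inf(P_\gamma)=\sigma(\gamma)^{-2}$ and $\Inf(\gamma_\#f)=\sigma(\gamma)^{-2}\Inf(f)$, where $\gamma_\#$ denotes the pushforward.

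Given $\mathbf D$, the $v_t$ are independent with posterior predictive densities $p_t$, and
\[
\E[(x_0-\hat x)^2\mid\mathbf D]\ge\Big(1+\sum_t\Inf(p_t)\Big)^{-1}.
\]
In case~(a), this holds for affine $\hat x$ by the formula for the least linear mean-square error, since $\Inf(p_t)=e^\top\operatorname{Cov}(p_t)^{-1}e$. In case~(b), it holds for all $\hat x$ by the van Trees inequality~\cite{GL}. Average over the prior and $\mathbf D$, apply Jensen's inequality, and let $T\to\infty$. This gives
\begin{equation}\label{bayes}
\Rat\ge\frac{\E\,\sigma(\gamma_0)^{-2}}{\E\,\Inf(p_0)} .
\end{equation}

\emph{Step 2: the prior.} Assume $N\ge n+3$. The sample mean and the Cholesky factor of the scatter matrix form a sufficient statistic $\hat\gamma\in\mathcal G$. It satisfies $\hat\gamma=\gamma\circ\upsilon$, where $\upsilon$ is the same statistic for a standard Gaussian sample. For Borel sets $K\subseteq\mathcal G$, define
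\[
f_K:=\E\big[\mathbf 1_K(\upsilon)\,\sigma(\upsilon)^{-2}P_{\upsilon^{-1}}\big].
\]
Each integrand $\sigma(\upsilon)^{-2}P_{\upsilon^{-1}}$ has $\Inf=1$, so $\Inf(f_K)\le\Prob(\upsilon\in K)$.

Let $|\cdot|$ be a right Haar measure, and fix a compact set $K$ containing the identity. The group $\mathcal G$ is solvable and hence amenable. By Leptin's condition~\cite{EG}, there are compact sets $V$ of positive measure for which $|VK^{-1}|/|V|$ is arbitrarily close to one. Put $F=VK^{-1}$, and take the prior $Z^{-1}\sigma(\gamma)^2\mathbf 1_F(\gamma)\,d\gamma$, where $Z$ normalizes it. Then $\E\sigma(\gamma_0)^{-2}=|F|/Z$.

Let $K(\hat\gamma)=\{\upsilon\mid\hat\gamma\upsilon^{-1}\in F\}$. By right invariance, the marginal density of $\hat\gamma$ times the predictive density equals $Z^{-1}\sigma(\hat\gamma)^2\,\hat\gamma_\#f_{K(\hat\gamma)}$. Therefore
\[
\E\,\Inf(p_0)=Z^{-1}\int\Inf(f_{K(\hat\gamma)})\,d\hat\gamma,\qquad \int\Prob(\upsilon\in K(\hat\gamma))\,d\hat\gamma=|F| .
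\]
For $\hat\gamma\in V$, we have $K\subseteq K(\hat\gamma)$, and subadditivity gives
\[
\Inf(f_{K(\hat\gamma)})\le\Prob(\upsilon\in K(\hat\gamma))-\Prob(\upsilon\in K)+\Inf(f_K).
\]
Integrate this over $V$, use $\Inf(f_{K(\hat\gamma)})\le\Prob(\upsilon\in K(\hat\gamma))$ outside $V$, and let $|F|/|V|\to1$. Then~\eqref{bayes} yields
\begin{equation}\label{haar}
1/\Rat\le\Prob(\upsilon\notin K)+\Inf(f_K).
\end{equation}

\emph{Step 3: the limit $K\uparrow\mathcal G$.} The density $f_{\mathcal G}$ is the law of $(v',v_n)=\upsilon^{-1}(g)$, for an independent standard Gaussian $g$, weighted by $1/\xi$ with $\xi=\sigma(\upsilon)^2$. By Bartlett's decomposition, $\xi\sim\chi^2_{c+2}$ is independent of $v'$. Given both, $v_n\sim\Gauss(0,\Theta/\xi)$, where $\Theta=1+1/N+\|v'\|^2$. By Hotelling's formula, $\Theta$ has the law of $(1+1/N)(1+\chi^2_{n-1}/\chi^2_{c+3})$ with independent chi-square variables. Hence
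\[
\E\Theta=\Big(1+\frac1N\Big)\frac{\nu-1}{c+1},\qquad \E\Theta^{-1}=\frac{c+3}{N+1}.
\]
Let $K$ increase to $\mathcal G$ through compact sets invariant under the simultaneous sign change of $\mu_n,L_{n1},\dots,L_{n,n-1}$. Then $f_K$ is even in $v_n$.

In case~(a), evenness gives $\Inf(f_K)=(\int f_K)^2/\int v_n^2f_K$. By monotone convergence, this tends to $(\E\xi^{-1})^2/(\E\xi^{-2}\,\E\Theta)$. The limit is $1/\kappa_N$ for $c\ge3$ and zero for $c=2$, that is, for $N=n+4$. A design for fewer samples is also a design for $n+4$ samples, so~\eqref{haar} proves (a).

In case~(b), the Cauchy--Schwarz inequality bounds $(\partial_ef_K)^2/f_K$ by the function
\[
\E\big[\sigma(\upsilon)^{-2}(\partial_eP_{\upsilon^{-1}})^2/P_{\upsilon^{-1}}\big],
\]
whose integral is one. Thus $\Inf(f_K)\to\Inf(f_{\mathcal G})$ by dominated convergence. The mass of $f_{\mathcal G}$ is $1/c$, and under $cf_{\mathcal G}$ we have $\xi\sim\chi_c^2$. Given $v'$, the coordinate $v_n$ is then $\sqrt{\Theta/c}$ times a Student variable with $c$ degrees of freedom. That variable has Fisher information $(c+1)/(c+3)$, so
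\[
\Inf(f_{\mathcal G})=\frac{c+1}{c+3}\,\E\Theta^{-1}=\frac{N-n-1}{N+1}.
\]
Now~\eqref{haar} proves (b). \qed

\subsection{Proof of Proposition~\ref{fail}}\label{pf:fail}

Use the plant of Appendix~\ref{pf:low} with $w_t=0$, $x_0\sim\Gauss(0,1/y)$ and $v_t\sim\Gauss(0,TI)$, where $y>0$. Let $R\to0$ with $T$ fixed. The Riccati recursion $P_T=1$, $P_t=RP_{t+1}/(R+P_{t+1})$ shows that the weight $P_T-P_{T-1}$ of the last estimation error tends to one. Also, $J^*\le1/(1+y)+R/y$. So $\Rat(\mathsf d_{\rm nom})$ is at least $1+y$ times the expected squared error of the nominal estimate of $x_0$ from all $T$ outputs.

A common rescaling of the covariances does not change this estimate, so normalize them by $\nu$. The estimated precision of $x_0$ is then $y\zeta$, where $\nu/\zeta\sim\chi^2_\nu$. With $a_t=\nu W_t^{-1}e/T$, the expected squared error is
\[
\Big(1+\frac1N\Big)\E\,\frac{y\zeta^2+T\sum_t\|a_t\|^2}{(y\zeta+\sum_ta_t^\top e)^2}.
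\]
The inverse Wishart moments are $\E e^\top W_t^{-1}e=1/c$ and $\E\|W_t^{-1}e\|^2=\kappa/c^2$. As $T\to\infty$, the law of large numbers and Fatou's lemma give
\[
\Rat(\mathsf d_{\rm nom})\ge\Big(1+\frac1N\Big)(1+y)\,\E\,\frac{\rho^2\kappa+y\zeta^2}{(\rho+y\zeta)^2}.
\]
For $y=(\nu-2)/c$, we have $y\,\E\zeta=\rho$ and $1+y\ge\rho$. Dropping $y\zeta^2$ and applying Jensen's inequality gives the bound $\rho\kappa_N/4$.

If $N/n\to r$, then $\zeta\to1$ in probability, and $\rho$ and $\kappa$ tend to $\bar\rho=r/(r-1)$. For each fixed $y$, it follows that
\[
\liminf\Rat(\mathsf d_{\rm nom})\ge\frac{(1+y)(\bar\rho^3+y)}{(\bar\rho+y)^2}.
\]
At $y=0$, the right side equals $\bar\rho$ and has logarithmic derivative $(\bar\rho-1)(\bar\rho^2-\bar\rho-1)/\bar\rho^3$. This derivative is positive exactly when $r<(3+\sqrt5)/2$. \qed

\subsection{Proof of Theorem~\ref{infl}}\label{pf:infl}

The lower bound follows from Theorem~\ref{low}(b), so we prove the upper bound for $\mathsf d_{\rm inf}$. Throughout, $n$ is large, and the constants $C,C_0,c_0$ depend only on $r$. Every $o(1)$ term is uniform in the plant, the block and the conditioning variables.

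\emph{Step 1: reduction to one block.} Let $\Pi$ be the orthogonal projection onto the complement of the direction space of $\mathcal A$. The matrix $F^\top O_j^\top$ of Appendix~\ref{pf:red} is injective and its range is that direction space. Thus, up to factors independent of $\tau$, the determinant in $\Phi_j$ is the limit of $\det(W_\tau+\delta I+\Pi/\delta)$ as $\delta\to0$, uniformly in $\tau$. We use this regularized determinant together with $h^\delta$. The density of $\tau$ then converges uniformly for each dataset, so the limit argument of Appendix~\ref{pf:red} still applies.

Fix $i$, condition on $(W_l,\tau_l)_{l\ne i}$, and drop the index $i$. Write $W=Y^\top Y$ as before. The conditional law $\Prob_1$ of $(Y,\tau)$ has a density, with respect to Gaussian times Lebesgue measure, proportional to $e^{\varepsilon(\varphi(W,\tau)-\psi(W))}$. Here
\[
\varphi(W,\tau)=\log\det(W/\tau+M)+\nu\log\tau-\tau,
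\]
$M$ is the matrix in~\eqref{one}, and $e^{\varepsilon\psi(W)}$ is the normalizing integral over all the $\tau_l$. With $h=(W/\tau+M)^{-1}a$, define
\[
\Xi(W,\tau):=(1-1/r)\|h\|^2-h^\top(W/\tau)(h-b)-h^\top b .
\]
We will show that
\begin{equation}\label{Xi}
\E_1\Xi\le o(1)\big(\E_1\|h\|^2+\|b\|^2\big).
\end{equation}
Summing over the blocks and using~\eqref{orth} then gives $\E\|h\|^2\le(r/(r-1)+o(1))\|b\|^2$ for the full vectors, which proves the theorem.

\emph{Step 2: the conditional law is almost a product.} Let $\bar\varphi(\tau)$ be the expectation of $\varphi(W,\tau)$ for Gaussian $Y$. Under $\Prob_0$, let $Y$ be standard Gaussian and let $\tau$ be independent of it, with density proportional to $e^{\varepsilon\bar\varphi}$ on $[\nu-n,\nu]$. We claim that
\begin{equation}\label{L2}
\E_0\big(d\Prob_1/d\Prob_0-1\big)^2=o(1).
\end{equation}

Put $\chi=\max\{\|W/\nu\|,\|\nu W^{-1}\|\}$. For $\nu-n\ge4$ and $y\ge1$, Proposition~10.4 of~\cite{HMT} states that the pseudoinverse of $Y$ has norm at least $y\,e\sqrt\nu/(\nu-n+1)$ with probability at most $y^{-(\nu-n)}$. Combining this with Gaussian concentration of $\|Y\|$ gives
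\begin{equation}\label{tail}
\Prob_0(\chi\ge C_0y)\le2y^{-c_0n},\qquad y\ge1,
\end{equation}
for some $C_0\ge1$. In particular, each fixed moment of $\chi$ is bounded.

If $e^{-d}W\preceq W'\preceq e^dW$, then $|\varphi(W,\tau)-\varphi(W',\tau)|\le nd$. The same holds for the full log-determinant at every value of the $\tau_l$, and hence for $\psi$. Fix $\tau$ and let $f=\varphi-\psi$. Then $|f(W)-f(\nu I)|\le2n\log\chi$. On the set $\{\chi\le2C_0\}$, we may take $d\le C\|Y-Y'\|_F/\sqrt\nu$, so $f$ is $C\sqrt n$-Lipschitz in $Y$ there.

Extend this restriction to a $C\sqrt n$-Lipschitz function $\tilde f$ of $Y$, truncated so that $|\tilde f-f(\nu I)|\le2n\log(2C_0)$. Since $\varepsilon\sqrt n\to0$, Gaussian concentration gives $\E_0e^{2\varepsilon|\tilde f-\E_0\tilde f|}=1+o(1)$. On $\{\chi>2C_0\}$, we have $|f-\E_0\tilde f|\le4n\log\chi$. Moreover, $\E_0[\chi^{8\varepsilon n};\chi>2C_0]=o(1)$ by~\eqref{tail}, because $\varepsilon\to0$. Thus $\E_0e^{2\varepsilon|f-\E_0\tilde f|}=1+o(1)$. By Jensen's inequality, the same holds with $\E_0f$ in place of $\E_0\tilde f$. These estimates are uniform in the fixed $\tau$, and $d\Prob_1/d\Prob_0$ is proportional to $e^{\varepsilon(f-\E_0[f\mid\tau])}$. This proves~\eqref{L2}.

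\emph{Step 3: the factor $\tau$ concentrates.} Since $\bar\varphi(\tau)=\E_0\log\det(W+\tau M)+(\nu-n)\log\tau-\tau$, with the expectation over $W$ only, we have $\bar\varphi''\le-(\nu-n)/\nu^2$ on $[\nu-n,\nu]$. The derivative $\bar\varphi'$ vanishes at a point $\tau^*$ of this interval, which satisfies
\begin{equation}\label{fix}
\tau^*=\nu-\E_0\Tr\big[W(W+\tau^*M)^{-1}\big].
\end{equation}
Integration by parts gives $\E_0[-\varepsilon\bar\varphi'(\tau)(\tau-\tau^*)]\le1$. Therefore $\E_0(\tau-\tau^*)^2\le\nu^2/(\varepsilon(\nu-n))=o(\nu^2)$.

Let $h_0=(I+M)^{-1}a$. The identities
\[
h-h_0=(W/\tau+M)^{-1}(I-W/\tau)h_0=(I+M)^{-1}(I-W/\tau)h
\]
give $\|h\|\le C\chi^2\|h_0\|$ and $\|h_0\|\le C\chi\|h\|$. Similarly, $\nu\|\partial_\tau h\|\le C\chi^4\|h_0\|$, so $|\Xi|+\nu|\partial_\tau\Xi|\le C\chi^7(\|h_0\|^2+\|b\|^2)$. By~\eqref{L2}, \eqref{tail} and the Cauchy--Schwarz inequality,
\begin{equation}\label{replace}
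\E_1\Xi=\E_0\Xi(W,\tau^*)+o(1)\big(\|h_0\|^2+\|b\|^2\big),\qquad \|h_0\|^2\le C\,\E_1\|h\|^2 .
\end{equation}

\emph{Step 4: evaluation at $\tau^*$.} Now $h=(W+\tau^*M)^{-1}\tau^*a$ has the form treated in Lemma~\ref{key}. As in Step~1 of that proof, all quadratic forms split over coordinates, and we may take $a,b\in\mathbb{R}e_1$. Let $\Lambda$ be the matrix defined there, with $\tau^*M$ in place of $M$.

The right side of~\eqref{fix} is the expectation of $\Tr[(I+Y(\tau^*M)^{-1}Y^\top)^{-1}]$. Deleting the first column of $Y$ turns this trace into $\Tr\Lambda$. Deleting any column changes such a trace by a number in $[0,1]$. Hence $|\E_0\Tr\Lambda-\tau^*|\le1$, and the Efron--Stein inequality gives $\operatorname{Var}(\Tr\Lambda)\le n$. From~\eqref{weighted} and~\eqref{g2}, we obtain
\begin{align*}
\tau^*\E_0\|h\|^2&\le\frac{\nu-1}{c-2}\,\E_0h^\top Wh+(\sqrt n+2)\big(\E_0\|h\|^4\big)^{1/2},\\
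\big|\E_0(Wh)_1-\tau^*\E_0h_1\big|&\le(\sqrt n+3)\big(\E_0\|h\|^2\big)^{1/2}.
\end{align*}
Divide by $\tau^*\ge\nu-n$, and use $(\nu-1)/(c-2)\to r/(r-1)$ and $\|h\|\le C\chi^2\|h_0\|$. It follows that $\E_0\Xi(W,\tau^*)\le o(1)(\|h_0\|^2+\|b\|^2)$. Together with~\eqref{replace}, this proves~\eqref{Xi}. \qed

\end{document}
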